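# The Exact Rate of Spatio-Temporal Attacks That Secure Filtering Can Tolerate under Worst-Case Asynchronous Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much tampering a state estimator can survive when a continuous-time linear time-invariant system with Gaussian noise is sampled asynchronously on unknown schedules. Sensor $i$ is only known to keep a minimum spacing between samples and to take at least $r_i$ samples per unit time. The adversary owns $p$ sensors. Across all the other sensors it may remove $\rho_-$ packets and forge $\rho_+$ packets per unit time, and altering a measurement or a time-stamp costs one of each. All rates hold up to a burst allowance. For an eigenvector whose eigenvalue $\lambda$ has non-negative real part, add up $(r_i-|\mathrm{Im}\,\lambda|/\pi)_+$ over the sensors that see it, omitting the $2p$ largest terms. Let $D$ be the smallest such sum. If $\rho_-+\rho_+<D$, we construct an estimator whose mean-square error is bounded over all schedules and attacks. If $\rho_-+\rho_+\ge D$, no such estimator exists, provided that the burst allowance is large enough and the minimum spacing small enough. Neither oversampling nor any spectral assumption is needed. For bounded geometric multiplicities, each update solves a number of convex programs that is polynomial in the problem parameters and in the inverse distance to the threshold.

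## I. Introduction

Power grids and other networked plants are monitored by sensors that run on separate schedules and send time-stamped packets over shared links. An intruder in such a network can rewrite a packet, change its time-stamp, suppress it, or invent a new one, and can move to a different sensor with every packet. The operator therefore needs to know how many such actions per second the estimator can withstand, and how this number depends on the plant and on the sampling rates.

For synchronous measurements and a fixed set of $p$ attacked sensors, the limits are known. Exact reconstruction is possible if and only if the system is $2p$-sparse observable [2], [3], and bounded error corresponds to the analogous detectability condition [4]. Reconstruction is NP-hard in general, and takes polynomial time when all geometric multiplicities equal one [5].

Attacks with a changing support have been studied in discrete time [6], [7]. There, the tolerance of combinatorial decoders is expressed through rank conditions on a stacked observability matrix, and convex relaxations need stronger conditions. For denial-of-service, De Persis and Tesi [8] limit the attacker by an average rate plus a burst term. We use this type of budget.

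Li, Nguyen, Teixeira, Mo and Johansson [1] combined the four actions above into the model of *spatio-temporal false data attacks* and proposed an $\ell_1$-regularized fusion of local estimates. They assume a fixed corrupted set, non-pathological sampling, $2p$-sparse observability and unit geometric multiplicities, and they leave time-varying corrupted sets open. Gootzen and Chong [9] give sufficient conditions for Lur'e systems with non-uniform synchronous sampling, again for a fixed set. Under asynchronous sampling, a moving adversary cannot be limited by the number of sensors it attacks at each instant. If no two sensors sample simultaneously, one sensor at a time means every packet.

Without attacks, Wang et al. [10] showed that irregular sampling preserves observability once the sampling density exceeds a critical frequency, in analogy with sampling theory [11]. Their result is the closest precursor of the Nyquist term below. To our knowledge, the exact tolerable attack rate under asynchronous sampling has not been determined, and no efficient estimator was known to reach it.

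The main contribution is to show that this rate is

$$
D=\min_{\substack{Av=\lambda v,\ v\neq0\\ \mathrm{Re}\,\lambda\ge0}}\ \ \min_{|\mathcal M|\le 2p}\ \ \sum_{i\notin\mathcal M,\ C_iv\neq0}\Big(r_i-\frac{|\mathrm{Im}\,\lambda|}{\pi}\Big)_+ , \tag{1}
$$

where $\mathcal M$ ranges over sets of sensors and $v$ may be complex. The result has three parts.

1. At or above $D$, every estimator fails on some admissible schedule, if the burst allowance is large enough and the minimum spacing small enough (Theorem 1).
2. Below $D$, one recursive estimator has an attack-independent error bound on every admissible schedule, for every pair $(A,C)$. For bounded geometric multiplicities, each update solves polynomially many second-order cone programs of polynomial size, in the parameters listed in Theorem 3.
3. Below $D$, the estimator can be made to coincide with the Kalman filter with high probability when there is no attack. It can also be adapted to a slowly changing set of fully corrupted sensors (Corollaries 1 and 2).

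The construction borrows from coding theory. Each sensor solves a version of the Welch–Berlekamp key equation [12] in which a norm bound replaces the degree bound, as in Chinese remainder decoding [13]. Here the norm is that of a Hardy space, and the error locators are Blaschke products. The local results are fused mode by mode, in the spirit of soft and multistage decoding of concatenated codes [14], [15], using an eigenspace decomposition as in [5]. A weighted norm on the state ensures that each mode is charged only for its own frequency, and not for its growth rate.

*Notation:* The imaginary unit is $\mathrm j$, and $a_+=\max(a,0)$. The Euclidean norm and its induced norm are $\|\cdot\|$. We write $|\cdot|$ for the size of a finite set and for the length of an interval. The Hardy spaces of the unit disc are $\mathcal H_2$ and $\mathcal H_\infty$, normalized so that the constant $1$ has norm one.

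## II. Problem Formulation

We describe the plant and its sampling, then the adversary, and then the estimation goal.

### A. Systems with asynchronous measurements

Consider a system with $n$ states and scalar sensors $i\in\mathcal I=\{1,\dots,m\}$:

$$
dx(t)=Ax(t)\,dt+dw(t),\qquad y_i(t)=C_ix(t)+\nu_i(t). \tag{2}
$$

**Assumption 1.** The process $w$ is a Wiener process with covariance $Qt$, where $Q\succ0$. Moreover, $x(0)\sim\mathcal N(0,\Sigma)$ and $\nu(t)\sim\mathcal N(0,R(t))$ with $R(t)\preceq\bar R$. The initial state, $w$, and the vectors $\nu(t)$ at distinct times are independent. ◁

Sensor $i$ sends the triple $(i,t,y_i(t))$ at each time $t$ in a deterministic set $\Gamma_i\subset[0,\infty)$. We call $(\Gamma_i)_{i\in\mathcal I}$ the schedule. Fix rates $r_i>0$, a spacing $h>0$ and a burst allowance $b\ge0$, and put $r=\sum_ir_i$.

**Assumption 2.** Distinct points of $\Gamma_i$ are at least $h$ apart, and $|\Gamma_i\cap I|\ge r_i|I|-b$ for every bounded interval $I\subset[0,\infty)$. ◁

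Such schedules are called admissible. They may contain pathological sampling intervals.

### B. Rate-limited spatio-temporal attacks

Let $\mathcal S$ be the set of authentic triples and $\mathcal S^a$ the locally finite set of received triples. A triple is *genuine* if it lies in $\mathcal S\cap\mathcal S^a$, *removed* if it lies in $\mathcal S\setminus\mathcal S^a$, and *forged* if it lies in $\mathcal S^a\setminus\mathcal S$.

**Definition 1.** Given $p$ and $\rho_-,\rho_+\ge0$, an attack is admissible if there is a set $\mathcal C\subset\mathcal I$ with $|\mathcal C|\le p$ and the following property. For every bounded interval $I$, the sensors outside $\mathcal C$ together have at most $\rho_-|I|+b$ removed triples and at most $\rho_+|I|+b$ forged triples with time-stamps in $I$. ◁

Denial-of-service costs one removal, and false-data generation costs one forgery. False-data injection and time-stamp manipulation each cost one of both. Sensors in $\mathcal C$ are unrestricted, so the $p$-sparse attacks of [1] are admissible. The attack may depend on the whole trajectory and on all the noise.

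### C. Secure state estimation problem

An estimator is a measurable rule that computes $\check x(t)$ from the received triples stamped no later than $t$. It knows the model and the constants above, but not the schedule or $\mathcal C$. As in [1], packets pass through a buffer, and their arrival times are not used. An authentic packet that is too late for the buffer counts as removed.

**Definition 2.** An estimator is *secure* if $\mathbb E\|\check x(t)-x(t)\|^2$ is bounded uniformly over $t\ge0$, admissible schedules and admissible attacks. ◁

Let $\Lambda$ be the set of eigenvalues of $A$ with non-negative real part. If $\Lambda$ is empty, then $\check x=0$ is secure, so we assume that it is not. We write $\lambda=\sigma+\mathrm j\omega$ for $\lambda\in\Lambda$. Let $\bar\sigma$ be the largest real part and $g$ the largest geometric multiplicity in $\Lambda$.

## III. Modal Decomposition and Local Decoding

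This section turns each sensor signal into a bounded analytic function whose values at a few points reveal the modes. It then shows how such values can be tested against corrupted samples. Lemmas 1–4 are proved in Appendices A.1–A.4.

### A. Modal observability

Let $\mathcal V_\lambda\subset\mathbb C^n$ be the generalized eigenspace of $\lambda$ and $\Pi_\lambda$ its spectral projector. Put $\Pi=\sum_{\lambda\in\Lambda}\Pi_\lambda$, and let $\mathcal V$ be the range of $\Pi$. Define

$$
\alpha=1+2\|A\|,\qquad \tau_0=\frac1{n\alpha},\qquad F=e^{A\tau_0},
$$

and let $O_i$ be the matrix with rows $C_iF^l$, $0\le l<n$. A set $S\subset\mathcal I$ *observes* $\lambda$ if no eigenvector $v$ for $\lambda$ has $C_iv=0$ for all $i\in S$.

**Lemma 1.** Let $\lambda\in\Lambda$.

(a) There is a matrix $B_\lambda$ such that $O_i\Pi_\lambda=B_\lambda O_i$ for all $i$.

(b) If $S$ observes $\lambda$, then the matrices $O_i$, $i\in S$, have no common nonzero null vector in $\mathcal V_\lambda$. Moreover, some subset of $S$ with at most $g$ elements observes $\lambda$. ◁

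We can therefore fix a condition number $\kappa\ge1$, depending only on $(A,C)$, such that

$$
\|B_\lambda\theta\|_\infty\le\kappa\|\theta\|_\infty,\qquad \|O_i\theta\|_\infty\le\kappa\|\theta\|,\qquad \|\xi\|\le\kappa\max_{i\in S}\|O_i\xi\|_\infty \tag{3}
$$

for all $\lambda\in\Lambda$, $i\in\mathcal I$, $\theta\in\mathbb C^n$, $\xi\in\mathcal V_\lambda$, and all $S$ that observe $\lambda$.

### B. Weighted modal coordinates

Let $H\ge1$ be a design parameter. On the strip $\mathbb S=\{\zeta:|\mathrm{Im}\,\zeta|<H\}$, define for $z\in\mathcal V$

$$
f_i^z(\zeta)=W(\zeta)\,C_ie^{A\zeta}z,\qquad W(\zeta)=e^{-\zeta^2/(2H^2)}.
$$

Each mode is read at its own location in the strip. Put $\zeta_\lambda=\sigma H^2-\mathrm jH/2$ if $\omega>0$, and $\zeta_\lambda=\sigma H^2+\mathrm jH/2$ otherwise. Let $\zeta_{\lambda,l}=\zeta_\lambda+l\tau_0$ for $0\le l<n$, and define

$$
\xi_\lambda(z)=e^{|\omega|H/2}\,W(\zeta_\lambda)\,e^{A\zeta_\lambda}\Pi_\lambda z,\qquad \|z\|_H=\max_{\lambda\in\Lambda}\|\xi_\lambda(z)\|,
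$$

$$
T_\lambda=e^{|\omega|H/2}B_\lambda\,\mathrm{diag}\big(W(\zeta_\lambda)/W(\zeta_{\lambda,l})\big)_{0\le l<n}.
$$

The map $z\mapsto(\xi_\lambda(z))_\lambda$ is a linear bijection from $\mathcal V$ onto $\prod_{\lambda\in\Lambda}\mathcal V_\lambda$, so $\|\cdot\|_H$ is a norm.

**Lemma 2.** Let $K=11n\kappa(\alpha H)^n$. For every $z\in\mathcal V$:

(a) $|f_i^z|\le K\|z\|_H$ on $\mathbb S$.

(b) $O_i\xi_\lambda(z)=T_\lambda\big(f_i^z(\zeta_{\lambda,l})\big)_l$, and $\|T_\lambda\theta\|_\infty\le3\kappa e^{|\omega|H/2}\|\theta\|_\infty$ for all $\theta$.

(c) $\|e^{At}z\|_H\le e^{\|A\||t|}\|z\|_H$ for all real $t$. ◁

Thus mode $\lambda$ can be read from values of $f_i^z$ known to a relative accuracy of about $e^{-|\omega|H/2}$. Neither $\sigma$ nor the other eigenvalues appear in this exponent.

### C. A key equation in the Hardy space

Take nonzero nodes $a_1,\dots,a_N$ in the unit disc, not necessarily distinct, and data $Y_1,\dots,Y_N\in\mathbb C$. For $\theta\in\mathbb C$ and $u\ge0$, let $\mathcal R(\theta,u)$ be the optimal value of

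$$
\begin{aligned}
\underset{U,\Psi\in\mathcal H_2}{\text{minimize}}\quad& e^{-u}\|\Psi\|_{\mathcal H_2}\\
\text{subject to}\quad&\Psi(a_q)=Y_qU(a_q),\quad q=1,\dots,N,\\
&U(0)=1,\quad\Psi(0)=\theta,\quad\|U\|_{\mathcal H_2}\le e^u,
\end{aligned} \tag{4}
$$

with value $+\infty$ if the problem is infeasible. Projecting $U$ and $\Psi$ onto the span of the kernels $s\mapsto(1-\bar as)^{-1}$, $a\in\{0,a_1,\dots,a_N\}$, preserves their values at these points and does not increase their norms. Hence (4) is a second-order cone program (SOCP) in at most $2N+2$ complex variables.

**Lemma 3.** Let $\|\varphi\|_{\mathcal H_\infty}\le M$. Suppose that $Y_q=\varphi(a_q)$ for all $q$ in a set $\mathcal G$ whose nodes are distinct. Put

$$
G=\sum_{q\in\mathcal G}\log\frac1{|a_q|},\qquad E=\sum_{q\notin\mathcal G}\log\frac1{|a_q|}.
$$

(a) If $u\ge E$, then $\mathcal R(\varphi(0),u)\le M$.

(b) For all $\theta$ and $u$, we have $|\theta-\varphi(0)|\le(\mathcal R(\theta,u)+M)\,e^{u-G}$. ◁

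To apply Lemma 3 at a point $\zeta_*=\tau\pm\mathrm jH/2$, we use the map

$$
a(\zeta)=\frac{e^{\pi\zeta/2H}-e^{\pi\zeta_*/2H}}{e^{\pi\zeta/2H}+e^{\pi\bar\zeta_*/2H}}, \tag{5}
$$

which takes $\mathbb S$ conformally onto the disc and sends $\zeta_*$ to $0$. The next lemma gives the weight that a packet receives.

**Lemma 4.** For real $t$, we have $\log(1/|a(t)|)=\psi(t-\tau)$, where

$$
\psi(t)=\operatorname{artanh}\frac{1}{\sqrt2\cosh(\pi t/2H)}.
$$

The function $\psi$ is even, decreases in $|t|$, and satisfies

$$
0<\psi<1,\qquad\int_{\mathbb R}\psi=\frac{\pi H}2,\qquad\int_{|t|\ge H^2}\psi\le1.
$$

Moreover, for real $t$ and $t'$,

$$
\left|\frac{a(t)-a(t')}{1-\overline{a(t')}a(t)}\right|=\tanh\frac{\pi|t-t'|}{4H}.\qquad◁
$$

A stream of rate $r_i$ therefore carries a weight of about $r_i\pi H/2$. By Lemma 2(b), reading mode $\lambda$ consumes $|\omega|H/2$. The surplus is $(r_i-|\omega|/\pi)\,\pi H/2$, which explains the terms in (1).

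## IV. Secure State Estimator

We first show that $D$ cannot be exceeded, and then construct an estimator for every smaller attack rate.

### A. Attack analysis

A mode of frequency $\omega$ crosses zero $|\omega|/\pi$ times per unit time at each sensor. Samples taken at these crossings say nothing about its amplitude, so the adversary only has to deal with the remaining samples.

**Theorem 1.** Suppose that $\rho_-+\rho_+\ge D$. There are $h_0>0$ and $b_0$ such that the following statements hold whenever $h\le h_0$ and $b\ge b_0$.

(i) Under Assumption 1, every estimator has an admissible schedule and an admissible attack for which $\{\check x(t)-x(t)\}_{t\ge0}$ is not bounded in probability. In particular, no estimator is secure.

(ii) If $\rho_-=\rho_+$, then (i) holds with false-data injection alone, and with one fixed schedule that the estimator may know.

(iii) Suppose that $\rho_-=\rho_+$ and that the minimum in (1) is attained at some $\lambda\ne0$. Consider (2) without noise and with an arbitrary initial state. Then no estimator has vanishing error for all initial states, admissible schedules and admissible attacks, even if the attacks only shift time-stamps, by at most a prescribed positive amount. ◁

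*Proof.* See Appendix A.5.

### B. Secure fusion

From now on, suppose that $\varepsilon=D-\rho_--\rho_+>0$. With $K$ from Lemma 2, put

$$
\delta=\frac1{14\kappa^3K},\qquad\mu=\log\frac{3\kappa}{\delta}=\log(462n\kappa^5)+n\log(\alpha H).
$$

Let $H$ be the smallest positive integer such that

$$
\varepsilon H\ge2r+m(3b+2+\mu). \tag{6}
$$

Define

$$
L=(\bar\sigma+2)H^2+1,\qquad \bar u=\lceil\rho_+(\pi H/2+1)+b\rceil+m,\qquad \bar N=L/h+1+\rho_+L+b.
$$

Time is divided into windows $I_k=[kL,(k+1)L)$ with origins $o_k=kL+H^2$. In window $k$ we estimate $z_k=\Pi x(o_k)$ by repeating a *round*, which improves a current guess $\hat z\in\mathcal V$. Within a round, time is measured from $o_k$. Every point $\mathrm{Re}\,\zeta_{\lambda,l}$ is then at distance at least $H^2$ from both ends of the window.

**Local scores.** Fix $\lambda\in\Lambda$. Each received triple $(i,t,y)$ in the window supplies the datum $W(t)(y-C_ie^{At}\hat z)$ at the node $a(t)$, where $a$ is the map (5) with $\zeta_*=\zeta_{\lambda,l}$. Let $\mathcal R_{i,l}$ be the value of (4) for the nodes and data of sensor $i$. For $\xi\in\mathcal V_\lambda$ and $u\in\{0,\dots,\bar u\}$, define

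$$
J_i(\xi,u)=\inf_{\theta\in\mathbb C^n}\max\Big\{\max_l\mathcal R_{i,l}(\theta_l,u),\ \ \delta^{-1}\|T_\lambda\theta-O_i\xi\|_\infty\Big\}. \tag{7}
$$

This is again an SOCP. It measures how well $\xi$ explains sensor $i$ when forgeries of total weight $u$ are allowed.

**Fusion cost.** An *allocation* consists of a set $P\subset\mathcal I$ with $|P|\le p$ and integers $u_i\ge0$, $i\notin P$, whose sum is at most $\bar u$. Define

$$
\Phi(\xi)=\min_{\text{allocations}}\ \max_{i\notin P}J_i(\xi,u_i). \tag{8}
$$

The allocations need not be enumerated. To test whether $\Phi(\xi)\le c$, find for each sensor the least $u$ with $J_i(\xi,u)\le c$, taking $+\infty$ if there is none. Drop the $p$ largest of these numbers and compare the sum of the rest with $\bar u$. Only the $m(\bar u+1)$ values $J_i(\xi,u)$ have to be tried for $c$.

**Candidates.** For every $S$ that observes $\lambda$ with $|S|\le g$, and every $(u_i)\in\{0,\dots,\bar u\}^S$, solve the SOCP

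$$
\underset{\xi\in\mathcal V_\lambda}{\text{minimize}}\quad\max_{i\in S}J_i(\xi,u_i). \tag{9}
$$

When (9) is feasible, its minimum is attained, because its sublevel sets in the finite-dimensional variables are compact by (3). The candidates are $0$ and one minimizer of each feasible problem. Let $\hat\xi_\lambda$ be a candidate with the smallest $\Phi$. All ties are broken by a fixed measurable rule.

The round ends by replacing $\hat z$ with $\hat z^+=\hat z+z'$, where $z'\in\mathcal V$ is determined by $\xi_\lambda(z')=\hat\xi_\lambda$ for all $\lambda\in\Lambda$.

> **Algorithm 1: Secure filtering below the threshold**
>
> Set $\hat z=0$, and output $\check x=0$ on $I_0$. At time $(k+1)L$, for $k=0,1,\dots$:
>
> 1. Collect the triples stamped in $I_k$. If a sensor has more than $\bar N$ of them, discard all its triples.
> 2. Replace $\hat z$ with $e^{AL}\hat z$.
> 3. Perform $\lceil\alpha L\rceil$ rounds.
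> 4. Output $\check x(t)=\mathrm{Re}\big(e^{A(t-o_k)}\hat z\big)$ for $t\in I_{k+1}$.

Step 1 can only discard triples of sensors in $\mathcal C$, and the analysis assumes nothing about those sensors.

For the analysis, define the disturbance levels $\eta_{-1}=\sup_{t\in I_0}\|x(t)\|$ and

$$
\eta_k=\sup_{t\in I_k\cup I_{k+1}}\|x(t)-e^{A(t-o_k)}z_k\|+\max_{i,\ t\in\Gamma_i\cap I_k}|\nu_i(t)|,\qquad k\ge0,
$$

where $t$ is absolute time and an empty maximum is zero. These levels do not depend on the attack. For a given round and mode, put

$$
\xi^*=\xi_\lambda(z_k-\hat z),\qquad M=K\|z_k-\hat z\|_H+c_1\eta_k,
$$

where $c_1=3\kappa N_h\,[\tanh(\pi h/4H)]^{-N_h}$ and $N_h=L/h+1$. The algorithm does not need to know $M$.

Let $\bar\psi(t)=\psi\big(\mathrm{dist}(t,[\sigma H^2,\sigma H^2+1])\big)$. For $i\notin\mathcal C$, define the following sums over the triples of sensor $i$ in the window:

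$$
E_i^+=\sum_{\text{forged}}\bar\psi(t),\qquad E_i^-=\sum_{\text{removed}}\bar\psi(t),\qquad G_i=\min_l\sum_{\text{genuine}}\psi(t-\mathrm{Re}\,\zeta_{\lambda,l}).
$$

We say that a sensor $i\notin\mathcal C$ is *decisive at level* $u$ if $G_i-u\ge|\omega|H/2+\mu$.

**Lemma 5.** Let $i\notin\mathcal C$ and $\xi\in\mathcal V_\lambda$.

(a) If $u\ge E_i^+$, then $J_i(\xi,u)\le\max\{M,\ \kappa\|\xi-\xi^*\|/\delta\}$.

(b) If $i$ is decisive at level $u$, then $\|O_i(\xi-\xi^*)\|_\infty\le\delta\,(2J_i(\xi,u)+M)$. ◁

**Lemma 6.** The choice $P=\mathcal C$, $u_i=\lceil E_i^+\rceil$ is an allocation. Moreover, for every allocation, the set of sensors $i\notin P\cup\mathcal C$ that are decisive at level $u_i$ observes $\lambda$. ◁

Both lemmas are proved in Appendix A.6. Together they show that a round halves the error, up to the noise.

**Theorem 2.** If $\rho_-+\rho_+<D$, then for every admissible schedule and attack, and every $\hat z\in\mathcal V$,

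$$
\|z_k-\hat z^+\|_H\le\tfrac12\|z_k-\hat z\|_H+\tfrac12c_1\eta_k.\qquad◁
$$

*Proof.* See Appendix A.7.

**Theorem 3 (Secure filtering).** Suppose that $\rho_-+\rho_+<D$, and let $h>0$ and $b\ge0$ be arbitrary. There is a constant $c$ such that Algorithm 1 has the following properties for every admissible schedule and attack.

(i) For every realization, every $k\ge-1$ and every $t\in I_{k+1}$,

$$
\|\check x(t)-x(t)\|\le c\sum_{k'=-1}^{k}2^{k'-k}\eta_{k'}. \tag{10}
$$

In particular, without noise the error decays exponentially from every initial state.

(ii) Under Assumption 1, $\mathbb P(\|\check x(t)-x(t)\|>s)\le2e^{-s^2/c}$ for all $s,t\ge0$. Hence the estimator is secure.

(iii) Each window requires at most $n\lceil\alpha L\rceil\,(1+m(\bar u+1))^{g+1}$ SOCPs, each with $O(gn\bar N)$ variables. The numbers $L$, $\bar u$ and $\bar N$ are bounded by a fixed polynomial in $n$, $m$, $r$, $b$, $\|A\|$, $1/h$, $1/\varepsilon$ and $\log\kappa$. ◁

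*Proof.* See Appendix A.8.

**Remark 1.** The exponent in (iii) depends only on $g$, and $g=1$ in the setting of [1]. Some dependence on $g$ is to be expected, since reconstruction with a single repeated eigenvalue is NP-hard [5]. Part (iii) counts exactly solved convex programs and is not a statement about bit complexity. The constant $c$ is not optimized and can be very large. Finally, $D$ is the threshold for the class of all schedules with the given rates, and a particular schedule may tolerate more. ◁

### C. Consequences

The following corollaries are proved in Appendix A.9. The first uses the limited-translation idea of [16] to recover nominal performance.

**Corollary 1.** Suppose that Assumption 1 holds and $\rho_-+\rho_+<D$. Let $\hat x(t)$ be the Kalman estimate computed from the received stream. Let $\check x_\gamma(t)$ be its projection onto the ball of radius $\gamma>0$ centered at $\check x(t)$. Then $\check x_\gamma$ is secure. In the absence of attacks,

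$$
\mathbb P\big(\check x_\gamma(t)\ne\hat x(t)\big)\le2e^{-\gamma^2/c},\qquad
\mathbb E\|\check x_\gamma(t)-x(t)\|^2\le\mathbb E\|\hat x(t)-x(t)\|^2+2ce^{-\gamma^2/c},
$$

where $c$ does not depend on $t$, $\gamma$ or the admissible schedule. ◁

**Corollary 2.** Suppose that Assumption 1 holds and $\rho_-+\rho_+<D$. Replace $\mathcal C$ with a piecewise constant set $\mathcal C(t)$ of at most $p$ sensors, whose switching times are at least $3L$ apart. Let the budgets of Definition 1 apply to the triples $(i,t,y)$ with $i\notin\mathcal C(t)$. Then a secure estimator exists. ◁

**Corollary 3.** Under Assumption 1, consider attacks confined to a fixed set of at most $p$ sensors. Replace Assumption 2 with the condition that each $\Gamma_i$ is locally finite and unbounded, and that the gaps of $\{0\}\cup\Gamma_i$ are at most $T_i$. Then a secure estimator exists if and only if every eigenvector $v$ of every $\lambda\in\Lambda$ has at least $2p+1$ sensors with $C_iv\neq0$ and $T_i|\mathrm{Im}\,\lambda|<\pi$. ◁

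## V. Examples

Consider a plant with undamped modes at 1 Hz and 4 Hz, so that $|\omega|/\pi$ equals 2 and 8. Five sensors take 20, 20, 12, 6 and 6 samples per second. All of them see the slow mode, and the first four see the fast mode. The terms of (1) are as follows.

| Mode | Sensor 1 | Sensor 2 | Sensor 3 | Sensor 4 | Sensor 5 |
|---|---|---|---|---|---|
| 1 Hz | 18 | 18 | 10 | 4 | 4 |
| 4 Hz | 12 | 12 | 4 | 0 | 0 |

For $p=0$ we have $D=28$. The estimator tolerates any rate below 28 dropped packets per second, or any rate below 14 altered packets per second, however they are spread over the sensors. For $p=1$ we have $D=4$. If sensor 3 is then slowed to 8 samples per second, $D$ falls to zero, although the plant remains 2-sparse observable.

The second example shows why we use rates in place of the non-pathological sampling condition of [1]. Take

$$
A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix},\qquad Q=I,\qquad R=1,
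$$

with no attack, and sample at $t_0=0$ and $t_k=k\pi+2^{-k}$ for $k\ge1$. The gaps are bounded, and no difference of two sampling times is a multiple of $\pi$, so that condition holds.

Let $\Delta(t)=\log(1+t)\,(\sin t,\cos t)^\top$. Then $\dot\Delta-A\Delta$ is square integrable, and $(C\Delta(t_k))_k$ is square summable. Adding $\Delta$ to the state and subtracting $C\Delta(t_k)$ from the measurement noise therefore produces an equivalent probability law, while the measurements stay the same. Since $\Delta$ is unbounded, the argument of Appendix A.5(i) shows that no estimator has an error bounded in probability. Thus non-pathological sampling alone does not give a uniform error bound.

## VI. Conclusion

Formula (1) gives the exact attack rate that secure filtering can tolerate over all asynchronous schedules with prescribed rates and all burst allowances and spacings. Each sensor contributes to a mode only the part of its sampling rate that exceeds the Nyquist rate of that mode. Local key equations followed by modal fusion reach this limit, with polynomially many convex programs when the geometric multiplicities are bounded. The best noise gain near the threshold and a numerically practical implementation remain open.

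## Appendix

### A.1 Proof of Lemma 1

Since $\|A\tau_0\|<1/2$, the matrix $A\tau_0$ is the principal logarithm of $F$. Hence $A$ is a polynomial in $F$, and so is $\Pi_\lambda$. By the Cayley–Hamilton theorem, $F^l\Pi_\lambda=\sum_{l'<n}[B_\lambda]_{ll'}F^{l'}$ for suitable coefficients. Multiplying by $C_i$ proves (a).

The subspace $\mathcal V_\lambda\cap\bigcap_{i\in S}\ker O_i$ is invariant under $F$, and hence under $A$. If it were nonzero, it would contain an eigenvector for $\lambda$ annihilated by every $C_i$, $i\in S$, which is excluded. Finally, the functionals $C_i$, $i\in S$, span the dual of the eigenspace, whose dimension is at most $g$. A basis chosen among them proves the last claim. ∎

### A.2 Proof of Lemma 2

(a) Write $\zeta=\sigma H^2+yH+\mathrm js$ with $y$ real and $|s|<H$. Then

$$
|W(\zeta)e^{\lambda\zeta}|=\exp\Big(\frac{\sigma^2H^2}2-\frac{y^2}2+\frac{s^2}{2H^2}-\omega s\Big).
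$$

At $\zeta_\lambda$ this equals $\exp(\sigma^2H^2/2+1/8+|\omega|H/2)$. By definition,

$$
W(\zeta)e^{A\zeta}\Pi_\lambda z=e^{-|\omega|H/2}\frac{W(\zeta)e^{\lambda\zeta}}{W(\zeta_\lambda)e^{\lambda\zeta_\lambda}}\;e^{(A-\lambda I)(\zeta-\zeta_\lambda)}\xi_\lambda(z).
$$

Since $-\omega s\le|\omega|H$, the scalar factor has modulus at most $e^{3/8-y^2/2}$.

On $\mathcal V_\lambda$, the operator $A-\lambda I$ is nilpotent and has norm at most $\alpha$. Also $|\zeta-\zeta_\lambda|\le H(|y|+3/2)$. The finite exponential series therefore has norm at most $(\alpha H)^ne^{|y|+3/2}$ on $\mathcal V_\lambda$.

Because $|y|-y^2/2\le1/2$ and $e^{19/8}<11$, the displayed vector has norm at most $11(\alpha H)^n\|\xi_\lambda(z)\|$. Now sum over at most $n$ modes and use $\|C_i\|\le\kappa$.

(b) The entries of $O_ie^{A\zeta_\lambda}z$ are $f_i^z(\zeta_{\lambda,l})/W(\zeta_{\lambda,l})$, so the identity follows from Lemma 1(a). Since $l\tau_0\le1/\alpha$ and $\sigma\le\alpha/2$,

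$$
|W(\zeta_\lambda)/W(\zeta_{\lambda,l})|=\exp\Big(\sigma l\tau_0+\frac{l^2\tau_0^2}{2H^2}\Big)\le e<3.
$$

The bound on $T_\lambda$ now follows from (3).

(c) This follows from $\xi_\lambda(e^{At}z)=e^{At}\xi_\lambda(z)$. ∎

### A.3 Proof of Lemma 3

Let $\beta_q(s)=(s-a_q)/(1-\bar a_qs)$. This function vanishes at $a_q$, has modulus one on the unit circle, and satisfies $|\beta_q(0)|=|a_q|$.

(a) Take $U=\prod_{q\notin\mathcal G}\beta_q/\beta_q(0)$ and $\Psi=U\varphi$. Then $U(0)=1$, $\Psi(0)=\varphi(0)$, and $|U|=e^E\le e^u$ on the circle. The constraint at $a_q$ holds for $q\in\mathcal G$ because $Y_q=\varphi(a_q)$. It holds for $q\notin\mathcal G$ because $U(a_q)=0$. Finally, $\|\Psi\|_{\mathcal H_2}\le Me^u$.

(b) Let $(U,\Psi)$ be feasible. The function $\Psi-U\varphi$ vanishes at the distinct nodes $a_q$, $q\in\mathcal G$. Dividing it by $\prod_{q\in\mathcal G}\beta_q$ gives an $\mathcal H_2$ function with the same norm, which is at most $\|\Psi\|_{\mathcal H_2}+Me^u$. The value of an $\mathcal H_2$ function at $0$ is bounded by its norm. Hence

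$$
|\theta-\varphi(0)|\,e^{G}\le\|\Psi\|_{\mathcal H_2}+Me^u.
$$

Minimizing over the feasible pairs proves the claim. ∎

### A.4 Proof of Lemma 4

With $s=\pi(t-\tau)/2H$, we have

$$
|a(t)|^2=\left|\frac{e^s-e^{\pm\mathrm j\pi/4}}{e^s+e^{\mp\mathrm j\pi/4}}\right|^2=\frac{\sqrt2\cosh s-1}{\sqrt2\cosh s+1}.
$$

This gives the formula for $\psi$, its monotonicity, and $\psi\le\log(1+\sqrt2)<1$.

For $0\le c<1$,

$$
\frac d{dc}\int_{\mathbb R}\operatorname{artanh}\frac c{\cosh s}\,ds=\int_{\mathbb R}\frac{\cosh s\,ds}{\sinh^2s+1-c^2}=\frac\pi{\sqrt{1-c^2}}.
$$

The integral being differentiated is thus $\pi\arcsin c$. Taking $c=1/\sqrt2$ gives $\int\psi=(2H/\pi)(\pi^2/4)=\pi H/2$.

Since $\operatorname{artanh}y\le2y$ for $0\le y\le1/\sqrt2$, we have $\psi(t)\le2\sqrt2\,e^{-\pi|t|/2H}$. The tail integral is therefore at most $4He^{-\pi H/2}$, which is below one for $H\ge1$.

The last expression in the lemma is the pseudo-hyperbolic distance, which is conformally invariant. In the right half-plane it equals $|X-X'|/(X+X')$ for $X=e^{\pi t/2H}$ and $X'=e^{\pi t'/2H}$. This is $\tanh(\pi|t-t'|/4H)$. ∎

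### A.5 Proof of Theorem 1

Let $(\lambda,v,\mathcal M)$ attain the minimum in (1). We may take $\omega\ge0$. If $\omega=0$, we may take $v$ real, because passing to a nonzero real or imaginary part adds no sensor with $C_iv\ne0$.

Put $\chi(t)=\mathrm{Re}(e^{\mathrm j\omega t}v)$. This function is bounded, does not tend to zero, and satisfies $\dot\chi=(A-\sigma I)\chi$. Split $\mathcal M$ into disjoint sets $\mathcal C^0$ and $\mathcal C^1$, each of size at most $p$.

*Construction of the time sets.* Call a sensor *exposed* if $i\notin\mathcal M$ and $C_iv\ne0$. For an exposed sensor, put

$$
d_i^\pm=(r_i-\omega/\pi)_+\,\frac{\rho_\pm}{\rho_-+\rho_+}.
$$

If $\rho_-+\rho_+=0$, then $D=0$ and we put $d_i^\pm=0$. In both cases,

$$
\omega/\pi+d_i^++d_i^-\ge r_i,\qquad\sum_{i\text{ exposed}}d_i^\pm\le\rho_\pm. \tag{11}
$$

Let $Z_i$ be the zero set of $C_i\chi$ in $[0,\infty)$. If $\omega>0$, it is an arithmetic progression with step $T=\pi/\omega$. If $\omega=0$, it is empty, and we put $T=1$.

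Form consecutive cells of length $T$, with endpoints in $Z_i$ if $\omega>0$ and at the integers otherwise. Divide each cell evenly by $3\lceil rT+1\rceil$ interior points. From these points form three disjoint sets $X_i^0,X_i^1,V_i$ with rates $d=d_i^+,d_i^+,d_i^-$, respectively, by giving each set $\lfloor(k+1)dT\rfloor-\lfloor kdT\rfloor$ points of the $k$-th cell. The number of points of each set in any interval $I\subset[0,\infty)$ then differs from $d|I|$ by at most a constant. The same holds for $Z_i$ with $d=\omega/\pi$.

For every other sensor, take a periodic schedule of rate $r_i$. Call it $X_i^1$ if $i\in\mathcal C^0$, call it $X_i^0$ if $i\in\mathcal C^1$, and call it $Z_i$ otherwise. The remaining sets of that sensor are empty. Note that $C_i\chi=0$ on $Z_i$ for every sensor.

Let $h_0$ be half of a positive lower bound on the distance between any two points constructed for the same sensor.

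(i) Define

$$
\ell(t)=\int_0^t\frac{e^{\sigma(t-t')}}{1+t'}\,dt'\ge\log(1+t),\qquad\Delta=\ell\chi.
$$

Then $\Delta(0)=0$, $\Delta$ is unbounded, and $\dot\Delta-A\Delta=\chi/(1+t)$ is square integrable on $[0,\infty)$. By the Cameron–Martin theorem [17], adding a square-integrable deterministic drift to a Wiener process with $Q\succ0$ gives an equivalent law. Hence the laws of the paths $x$ and $x+\Delta$ are equivalent.

Consider two scenarios $s\in\{0,1\}$. In scenario $s$, the corrupted set is $\mathcal C^s$. An exposed sensor has schedule $Z_i\cup X_i^s\cup V_i$, and the other sensors have their periodic schedules. The adversary removes the triples on $V_i$. At each $t\in X_i^{1-s}$ it delivers the value $y_i(t)+(-1)^sC_i\Delta(t)$. This is false-data generation for the exposed sensors and false-data injection for those in $\mathcal C^s$. By (11), both scenarios are admissible once $b$ exceeds a constant.

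Scenario 0 with state path $x$ and scenario 1 with state path $x+\Delta$ produce the same received stream. Its values are $C_ix+\nu_i$ on $Z_i\cup X_i^0$ and $C_i(x+\Delta)+\nu_i$ on $X_i^1$. Let $\check x$ be the estimate computed from this stream.

Suppose that the error is bounded in probability in both scenarios. Scenario 0 shows that $\check x-x$ is bounded in probability. This property survives an absolutely continuous change of law, so scenario 1 shows that $\check x-x-\Delta$ is bounded in probability as well. Then $\Delta$ is bounded, which is a contradiction.

(ii) Here $d_i^+=d_i^-$. Use the schedule $Z_i\cup X_i^0\cup X_i^1$ in both scenarios, and in scenario $s$ add $(-1)^sC_i\Delta$ to the measurements on $X_i^{1-s}$. This is admissible by (11), and the received streams are the same as in (i).

(iii) Take $0<\tau<h_0$, no larger than the prescribed amount, such that $e^{\lambda\tau}\ne1$. Consider the noise-free trajectories

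$$
x^0(t)=\mathrm{Re}\frac{e^{\lambda t}v}{e^{\lambda\tau}-1},\qquad x^1(t)=x^0(t+\tau).
$$

Their difference is $e^{\sigma t}\chi(t)$, which does not tend to zero. Delete the points below $\tau$ from all the time sets. This removes at most one point per sensor.

In scenario 0, the state is $x^0$ and the schedule is $Z_i\cup X_i^0\cup(X_i^1+\tau)$. The adversary moves the time-stamps of the last part back by $\tau$. In scenario 1, the state is $x^1$ and the schedule is $Z_i\cup X_i^1\cup(X_i^0-\tau)$. The adversary moves the time-stamps of the last part forward by $\tau$.

Both scenarios are admissible for $h\le h_0$ and for $b$ above a constant that does not depend on $\tau$. Both deliver $C_ix^0$ on $Z_i\cup X_i^0$ and $C_ix^1$ on $X_i^1$. The estimates coincide, so the error cannot vanish in both. ∎

### A.6 Proofs of Lemmas 5 and 6

*Proof of Lemma 5.* Write $f=f_i^{z_k-\hat z}$ and $\theta^*=(f(\zeta_{\lambda,l}))_l$. By Lemma 2(b), $T_\lambda\theta^*=O_i\xi^*$.

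Fix $l$. A genuine triple at local time $t_q$ has datum $f(t_q)+\vartheta_q$ with $|\vartheta_q|\le\kappa\eta_k$, because $|W|\le1$ on the real line. With $a_q=a(t_q)$ and $\beta_q$ as in Appendix A.3, define

$$
\varphi(s)=f(a^{-1}(s))+\sum_q\vartheta_q\,\frac s{a_q}\prod_{q'\ne q}\frac{\beta_{q'}(s)}{\beta_{q'}(a_q)},
$$

where $q$ and $q'$ run over the genuine triples only. This function matches all genuine data exactly, and $\varphi(0)=\theta^*_l$.

There are at most $N_h$ genuine triples. By Lemma 4 and Assumption 2, $|a_q|>1/3$ and $|\beta_{q'}(a_q)|\ge\tanh(\pi h/4H)$. Together with Lemma 2(a), this gives $\|\varphi\|_{\mathcal H_\infty}\le M$. Since $\psi(t-\mathrm{Re}\,\zeta_{\lambda,l})\le\bar\psi(t)$, Lemma 3 applies with $G\ge G_i$ and $E\le E_i^+$.

For (a), take $\theta=\theta^*$ in (7), and use Lemma 3(a) and (3).

For (b), we may assume that $J_i(\xi,u)$ is finite. Let $J>J_i(\xi,u)$, and choose $\theta$ for which the maximum in (7) is at most $J$. Lemma 3(b) gives

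$$
\|\theta-\theta^*\|_\infty\le(J+M)\,e^{-|\omega|H/2-\mu}.
$$

By Lemma 2(b) and $3\kappa e^{-\mu}=\delta$, it follows that $\|T_\lambda\theta-O_i\xi^*\|_\infty\le\delta(J+M)$. Also $\|T_\lambda\theta-O_i\xi\|_\infty\le\delta J$. Add the two bounds and let $J$ decrease to $J_i(\xi,u)$. ∎

*Proof of Lemma 6.* Let $\phi$ take values in $[0,1]$, vanish outside the window, and have intervals as its superlevel sets. For any finite family of times,

$$
\sum_t\phi(t)=\int_0^1\#\{t:\phi(t)>c\}\,dc.
$$

An upper bound $\rho|I|+b$ on the counts in intervals thus gives $\sum\phi\le\rho\int\phi+b$. A lower bound $r_i|I|-b$ gives $\sum\phi\ge r_i\int\phi-b$.

Apply this to the restrictions to the window of $\bar\psi$ and $\psi(\cdot-\mathrm{Re}\,\zeta_{\lambda,l})$. By Lemma 4, the first has integral at most $\pi H/2+1$, and the second has integral at least $\pi H/2-1$. Hence

$$
\sum_{i\notin\mathcal C}E_i^\pm\le\rho_\pm\Big(\frac{\pi H}2+1\Big)+b,\qquad G_i\ge r_i\Big(\frac{\pi H}2-1\Big)-b-E_i^-. \tag{12}
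$$

In particular, $\sum_{i\notin\mathcal C}\lceil E_i^+\rceil\le\bar u$, which is the first claim.

Now take any allocation. Suppose that some eigenvector $v$ for $\lambda$ is annihilated by all decisive sensors outside $P\cup\mathcal C$. Then no sensor $i\notin P\cup\mathcal C$ with $C_iv\ne0$ is decisive at level $u_i$. For each such sensor, (12) gives

$$
\frac{\pi H}2\Big(r_i-\frac{|\omega|}\pi\Big)_+\le E_i^-+u_i+r_i+b+\mu.
$$

Sum over these sensors. Since $|P\cup\mathcal C|\le2p$, the left side is at least $D\pi H/2$. By (12) and the definition of $\bar u$, the right side is at most

$$
(\rho_-+\rho_+)\Big(\frac{\pi H}2+1\Big)+2b+1+m+r+m(b+\mu).
$$

Using $\rho_-+\rho_+<D\le r$, we obtain $\varepsilon\pi H/2\le2r+m(3b+2+\mu)$. This contradicts (6), because $\pi/2>1$. ∎

### A.7 Proof of Theorem 2

Fix $\lambda\in\Lambda$. We first find a candidate with a small cost. Take the allocation $P=\mathcal C$, $u_i=\lceil E_i^+\rceil$. By Lemmas 6 and 1(b), there is a set $S$ of at most $g$ sensors that are decisive at these levels and observe $\lambda$.

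By Lemma 5(a), the point $\xi^*$ has objective value at most $M$ in the corresponding problem (9). The candidate $\xi'$ produced by that problem therefore has $J_i(\xi',u_i)\le M$ for all $i\in S$. Lemma 5(b) and (3) give $\|\xi'-\xi^*\|\le3\kappa\delta M$. Applying Lemma 5(a) to every $i\notin\mathcal C$ now yields $\Phi(\xi')\le3\kappa^2M$.

The selected candidate thus satisfies $\Phi(\hat\xi_\lambda)\le3\kappa^2M$. Take an allocation that attains the minimum in (8) for $\hat\xi_\lambda$. By Lemma 6, its decisive sensors observe $\lambda$. Lemma 5(b) and (3) give

$$
\|\hat\xi_\lambda-\xi^*\|\le\kappa\delta(6\kappa^2+1)M\le7\kappa^3\delta M=\frac M{2K}.
$$

Finally, $\xi_\lambda(z_k-\hat z^+)=\xi^*-\hat\xi_\lambda$. Taking the maximum over $\lambda$ and using $K\ge1$ proves the theorem. ∎

### A.8 Proof of Theorem 3

(i) Let $\hat z_k$ be the value of $\hat z$ after window $k$, and let $e_k=\|z_k-\hat z_k\|_H$, with $z_{-1}=\hat z_{-1}=0$. We have

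$$
z_k-e^{AL}z_{k-1}=\Pi\big(x(o_k)-e^{AL}z_{k-1}\big),
$$

and the vector in parentheses has norm at most $\eta_{k-1}$. By Lemma 2(c) and the equivalence of norms, the error before the first round is at most $e^{\|A\|L}e_{k-1}+c_2\eta_{k-1}$ for a constant $c_2$.

Since $2^{-\lceil\alpha L\rceil}\le\frac12e^{-\|A\|L}$, iterating Theorem 2 gives

$$
e_k\le\tfrac12e_{k-1}+c_2\eta_{k-1}+c_1\eta_k.
$$

For $t\in I_{k+1}$,

$$
\|\check x(t)-x(t)\|\le\|e^{A(t-o_k)}(\hat z_k-z_k)\|+\eta_k\le c_3e_k+\eta_k
$$

for a constant $c_3$. These two inequalities prove (10). Without noise, $\eta_k$ for $k\ge0$ involves only the stable component $(I-\Pi)x$, which decays exponentially.

(ii) On $I_k\cup I_{k+1}$, the process $x(t)-e^{A(t-o_k)}z_k$ is the sum of two terms. The first is $e^{A(t-kL)}(I-\Pi)x(kL)$, where $(I-\Pi)x(kL)$ is a centered Gaussian vector with covariance bounded in $k$. The second is a continuous centered Gaussian process built from the increments of $w$ after time $kL$. Its law, as a function of $t-kL$, does not depend on $k$. By Fernique's theorem [17], the supremum of its norm has a Gaussian tail.

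The remaining part of $\eta_k$ is a maximum of the absolute values of at most $mN_h$ centered Gaussian variables with bounded variances. Hence the sub-Gaussian norms

$$
\inf\{s>0:\mathbb E\exp(\eta_k^2/s^2)\le2\}
$$

are bounded uniformly in $k\ge0$ and in the schedule. Fernique's theorem also covers $\eta_{-1}$. The triangle inequality for this norm, applied to (10), and Markov's inequality prove (ii).

(iii) Each mode has at most $(1+m(\bar u+1))^g$ candidates. Each candidate needs one program (9) and $m(\bar u+1)$ programs (7). There are at most $n$ modes and $\lceil\alpha L\rceil$ rounds. Each program involves at most $gn$ copies of (4), with at most $\bar N$ nodes each.

Put $c_4=2r+m\big(3b+2+\log(462n\kappa^5)+n\log\alpha\big)$. Since $\log H\le\sqrt H$, condition (6) holds as soon as

$$
H\ge\max\{1,\ 2c_4/\varepsilon,\ (2mn/\varepsilon)^2\}.
$$

The polynomial bounds follow, using $\bar\sigma\le\|A\|$ and $\rho_+<r$. ∎

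### A.9 Proofs of the corollaries

*Proof of Corollary 1.* Security follows from $\|\check x_\gamma-\check x\|\le\gamma$.

Without attacks, $\hat x(t)$ is the conditional mean of $x(t)$ given the past measurements. Its error is centered Gaussian, with second moment no larger than that of the error of $\check x(t)$. By Theorem 3(ii), there is thus a constant $c$ such that $\mathbb P(\|\hat x-\check x\|>s)\le2e^{-s^2/c}$ for all $s\ge0$. This gives the first bound.

By orthogonality of the conditional mean, the excess mean-square error equals

$$
\mathbb E\|\check x_\gamma-\hat x\|^2\le\mathbb E\big(\|\hat x-\check x\|^2-\gamma^2\big)_+\le2ce^{-\gamma^2/c}.\qquad∎
$$

*Proof of Corollary 2.* Group the windows into consecutive blocks of three. A block contains at most one switching time, so Theorem 2 applies in at least two of its windows.

In each of the three windows, start from the propagated output of the previous block and perform $\lceil5\alpha L\rceil$ rounds. Propagate the three results to the origin of the last window. Output a member of a closest pair in the norm $\|\cdot\|_H$, and use it for prediction during the next block.

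Let $e$ be the error of the previous output. Each result has been propagated over a total time of at most $5L$. The two valid results therefore have error at most $e'=2^{-5}e+c\eta$, where $\eta$ is the sum of the disturbance levels of this block and the previous one.

A closest pair is at distance at most $2e'$ and contains a valid result. The output thus has error at most $3e'$. Since $3/32<1/2$, the proof of Theorem 3(i) and (ii) applies to the blocks. ∎

*Proof of Corollary 3.* Suppose that the condition holds. Choose $h>0$ so small that $(T_i+h)|\omega|<\pi$ for all $i$ and $\lambda\in\Lambda$ with $T_i|\omega|<\pi$. Thin each received stream by keeping its first triple, and then each triple stamped at least $h$ after the last one kept.

An uncorrupted stream now has spacing at least $h$ and gaps at most $T_i+h$. It satisfies Assumption 2 with $r_i=1/(T_i+h)$ and $b=1$. For these rates $D>0$, and Theorem 3 applies with $\rho_\pm=0$.

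If the condition fails, then $D=0$ for the rates $r_i=1/T_i$. In Appendix A.5 with $\rho_\pm=0$, each exposed sensor samples only on $Z_i$, whose gaps are $\pi/\omega\le T_i$. The other sensors sample with period $T_i$, and only sensors in $\mathcal C^s$ are attacked. Both scenarios therefore belong to the present class, and no estimator is secure. ∎
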